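\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\Id}{\mathrm{Id}}

\title{Bias corrected minimum distance estimation with many regressors:\\ the optimal rate for short and long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how accurately the dependence of a time series of length $T$ can be estimated when its mean is an unknown combination of $K$ arbitrary regressors, with $K$ proportional to $T$. The memory parameter is unknown, and the short memory part of the spectrum is only assumed to be analytic, as it is in ARFIMA models of any order. We prove that, for $K/T$ bounded below $1/2$, the minimax rate for the autocorrelations and for the memory parameter is $T^{-\alpha(K/T)/2}$ up to logarithmic factors. The exponent $\alpha$ is a harmonic measure, given explicitly by elliptic integrals, and it falls continuously from one to zero. A bias corrected minimum distance estimator (BCMDE) attains this rate for every design, under four moments, and gives consistent standard errors for all regression coefficients. For a trend made of $K$ cosines, the optimal rate for the autocorrelations is $T^{-\alpha(K/2T)/2}$. We also show that, among Carleman smoothness classes, consistency with proportionally many regressors is possible exactly in the quasi-analytic ones.
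\end{abstract}

\section{Introduction}

Short and long memory time series are commonly described by the ARMA and ARFIMA models (Granger and Joyeux, 1980; Hosking, 1981). Before such a model is chosen or fitted, the mean has to be removed, usually by a regression on trends, seasonal terms and covariates. Everything that follows is computed from residuals, whose autocorrelations are not those of the process.

The resulting bias is well documented for a constant mean. Newbold and Agiakloglou (1993) evaluate it for fractional noise, and Hosking (1996) obtains its order under long memory. Grose {\it et al.} (2015) reduce it by a sieve bootstrap. Vogelsang and Yang (2016) invert the linear relation between expected sample autocovariances and true autocovariances. Lana {\it et al.} (2018) modify the minimum distance estimator of Tieslau {\it et al.} (1996) so that sample autocorrelations are compared with their approximate expectations. They prove that this bias corrected minimum distance estimator (BCMDE) is consistent for a constant or linear mean, and asymptotically normal in three one-parameter models. Their simulations favor the correction most clearly when a trend is fitted.

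With a fixed number of regressors the bias vanishes in the limit, and much is known (Hallin {\it et al.}, 1999; Ing {\it et al.}, 2016). With proportionally many regressors it does not vanish. Jiang (1996) allows an unbounded number of regressors in the estimation of finitely many variance components, under identifiability conditions on the design. Cattaneo {\it et al.} (2018) treat proportionally many regressors with heteroskedastic errors. We know of no result that says how much serial dependence of unspecified form can be recovered in this regime.

The objective of this work is to answer that question. We consider spectral densities $|1-e^{i\omega}|^{-2d}e^{g(\omega)}$ with $d$ unknown and $g$ analytic in a strip. Without regressors, $d$ can then be estimated at the rate $(\log T/T)^{1/2}$ (Iouditsky {\it et al.}, 2001). We show that with $K=\kappa T$ arbitrary regressors, $\kappa<1/2$, the optimal rate is $T^{-\alpha(\kappa)/2}$ up to logarithms, where $0<\alpha(\kappa)<1$ is explicit. Thus the bias can be removed without a parametric model, but any positive proportion of regressors changes the exponent. A version of the BCMDE is optimal. We also find the optimal exponent for a cosine trend, and the exact amount of smoothness needed for consistency.

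The reason for these results is that a regression can hide a change in the spectrum, provided that the spectrum rises on a fraction at most $\kappa$ of the frequencies and falls on a fraction at most $\kappa$. The hidden part has to be recovered by analytic continuation from the remaining fraction $1-2\kappa$. The tools are classical. Eigenvalue interlacing was used for worst-case designs by Durbin and Watson (1950), and its converse is due to Fan and Pall (1957). Our frequency-localized vectors are an elementary substitute for those of Slepian (1978). Fitting a covariance matrix to products of residuals is in the spirit of Rao (1971). Harmonic measure is known to govern continuation from a given set (see Demanet and Townsend, 2019; Trefethen, 2020), and the least favorable set is found by the symmetrization theorem of Baernstein (1974).

Section 2 defines the processes and the estimation problem. Section 3 studies the bias of the residual autocovariances and the information they retain. Section 4 introduces the estimator and states the main theorems. Section 5 treats cosine trends and standard errors, and Section 6 concludes. The longer proofs are in the Appendix.

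\section{Short and long memory processes with a regression mean}

\subsection{Definition of the processes}

We observe $X=(X_1,\dots,X_T)'$, where
\[
X=Z\beta+Y,\qquad Y_t=\sum_{j\in\mathbb Z}b_ja_{t-j},\qquad \sum_jb_j^2<\infty .
\]
The design $Z$ is a known non-stochastic matrix of rank at most $K$, the vector $\beta$ is unrestricted, and $\kappa=K/T$. Nothing else is assumed about $Z$. The $a_t$ are independent and identically distributed, with mean zero, variance one and $E(a_t^4)\le\mu_4$, for a fixed $\mu_4\ge3$. The spectral density of $Y_t$ is
\begin{equation}\label{eq:f}
f(\omega)=\psi(\omega)^{-d}e^{g(\omega)},\qquad \psi(\omega)=|1-e^{i\omega}|^2=2-2\cos\omega .
\end{equation}
Its autocovariances are $\gamma_k(f)=\int_{-\pi}^{\pi}f(\omega)\cos k\omega\,d\omega$, and $\rho_k=\gamma_k/\gamma_0$.

Fix $0<\bar d<1/2$, $L>0$ and $R>1$. Put $r=\log R$ and $\Omega=\{z\in\mathbb C:|\operatorname{Im}z|<r\}$. Call a function {\it admissible} if it is holomorphic on $\Omega$, even, $2\pi$-periodic and real on $\mathbb R$. The parameter space $\cF=\cF(R)$ consists of the densities \eqref{eq:f} with $|d|\le\bar d$ and $g$ admissible, $|g|\le L$ on $\Omega$. The cosine coefficients of such a $g$ are bounded by $2LR^{-j}$. A stationary ARFIMA$(p,d,q)$ process with $|d|\le\bar d$, whose autoregressive and moving average roots have modulus larger than $R$, belongs to $\cF$ when $L$ is large enough. Its orders need not be known.

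\subsection{The estimation problem}

For a functional $\vartheta(f)$, such as $d$ or $\rho_k$, the minimax risk with $K$ regressors is
\[
\cR_{T,K}(\vartheta)=\sup_{Z}\ \inf_{\tilde\vartheta}\ \sup\ E|\tilde\vartheta-\vartheta(f)| .
\]
The estimator $\tilde\vartheta$ may depend on $Z$, and the inner supremum is over $\beta$ and all processes above with $f\in\cF$. Upper bounds are stated for the loss
\[
\ell(f_1,f_2)=|d_1-d_2|+\sup_{\omega\in\mathbb R}|g_1(\omega)-g_2(\omega)| .
\]
Positive constants $c,C$ may change from line to line. They depend only on the class, on $\mu_4$, on a bound $\kappa_0$ for $\kappa$ and, in lower bounds, on the lag $k$. The same holds for the meaning of ``large $T$''.

For an even integrable $h$, let $\Sigma_N(h)$ be the $N\times N$ matrix with entries $\gamma_{s-t}(h)$. For $v\in\mathbb R^N$ and $F_v(\omega)=\sum_tv_te^{it\omega}$,
\[
v'\Sigma_N(h)v=\int_{-\pi}^{\pi}h|F_v|^2,\qquad \int_{-\pi}^{\pi}|F_v|^2=2\pi\|v\|^2 .
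\]
We write $\|\cdot\|_F$ for the Frobenius norm and $|I|$ for the Lebesgue measure of a set $I$.

\begin{lemma}\label{lem:loss}
Let $f_1,f_2\in\cF$ and $\ell=\ell(f_1,f_2)$. Then $\sup_k|\rho_k(f_1)-\rho_k(f_2)|\le C\ell$. If $\ell\le1/\log T$, then
\[
|v'\Sigma_T(f_1-f_2)v|\le C\ell\,(\log T)\ v'\Sigma_T(f_2)v,\qquad v\in\mathbb R^T .
\]
\end{lemma}

\begin{proof}
By the mean value theorem, $|f_1-f_2|\le C\ell\,(1+|\log|\omega||)|\omega|^{-2\bar d}$ on $[-\pi,\pi]$. This is integrable and $\gamma_0\ge c$, which gives the first claim. Take $A$ with $A(1-2\bar d)>2$. For $|\omega|\ge T^{-A}$ we have $|f_1/f_2-1|\le C\ell\log T$. Since $|F_v|^2\le T\|v\|^2$, the remaining frequencies contribute at most $C\ell\|v\|^2/T$. Finally, $v'\Sigma_T(f_2)v\ge(2\pi-2)\|v\|^2\min_{1/T\le\omega\le\pi}f_2\ge c\|v\|^2/T$.
\end{proof}

\section{Bias in the residual autocovariance function}

\subsection{Calculating the bias}

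We first difference the series, so that the spectral density becomes the bounded function $\psi f$. Let $\nabla$ be the $(T-1)\times T$ differencing matrix. Let $M$ be the orthogonal projection onto the orthogonal complement of the columns of $\nabla Z$. The residuals $e=M\nabla X=M\nabla Y$ do not depend on $\beta$. Their covariance matrix is $\Gamma(f)$, where
\[
\Gamma(h)=M\,\Sigma_{T-1}(\psi h)\,M .
\]
For $0\le k\le T-2$, write $\hat\gamma_k=(T-1-k)^{-1}\sum_te_te_{t+k}=e'A_ke$, with $A_k$ symmetric. The exact expectation of $\hat\gamma_k$ is
\[
\gamma_{T,k}(f)=\tr\{A_k\Gamma(f)\}.
\]
As in Propositions 1 and 2 of Lana {\it et al.} (2018), it is a linear combination of the autocovariances at all lags. Let $\hat\gamma$ and $\gamma_T(f)$ be the corresponding vectors. Let $W$ be the Moore--Penrose inverse of the matrix with entries $\tr(MA_jMA_k)$, which depends only on the design, and define
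\begin{equation}\label{eq:S}
S(f)=[\hat\gamma-\gamma_T(f)]'\,W\,[\hat\gamma-\gamma_T(f)] .
\end{equation}

\begin{proposition}\label{pr:frob}
The difference $S(f)-\|ee'-\Gamma(f)\|_F^2$ does not depend on $f$.
\end{proposition}

\begin{proof}
The entries of $\hat\gamma-\gamma_T(f)$ are the inner products of $ee'-\Gamma(f)$ with the matrices $MA_kM$, and $W$ is the pseudo-inverse of their Gram matrix. Hence $S(f)$ is the squared norm of the projection of $ee'-\Gamma(f)$ onto their span. This span contains $\Gamma(f)$.
\end{proof}

\subsection{Changes in the spectrum that a regression can hide}

Whether the bias can be removed depends on how well $\Gamma(f)$ determines $f$. The next lemma converts lengths of frequency sets into dimensions.

\begin{lemma}\label{lem:band}
Let $N\in\{T-1,T\}$, and let $I\subset[0,\pi]$ be a union of at most $n$ intervals. For large $T$ there is a subspace $U\subset\mathbb R^N$ with $\dim U\ge T|I|/\pi-CnT^{3/5}$ such that $|F_v(\omega)|\le T^{-3}\|v\|$ for $v\in U$ and $\omega\in[0,\pi]\setminus I$. Proof in Appendix A.
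\end{lemma}

The following two propositions are converse to each other. A change of one sign on a set longer than $\pi\kappa$ is visible under every design. A change whose positive and negative parts each occupy less than $\pi\kappa$ is hidden by some design.

\begin{proposition}\label{pr:visible}
Let $\Delta$ be even with $|\Delta|\le C$, let $I$ be as in Lemma \ref{lem:band}, and let $\epsilon\ge1/T$. Suppose that $\Delta\ge\epsilon$ on $I$, or that $\Delta\le-\epsilon$ on $I$. Then, for large $T$ and every design,
\[
\|M\Sigma_{T-1}(\Delta)M\|_F\ge\pi\epsilon\,\big(T|I|/\pi-K-CnT^{3/5}\big)_+^{1/2}.
\]
Proof in Appendix A.
\end{proposition}

\begin{proposition}\label{pr:hidden}
Let $f_1$ be a spectral density with $\gamma_0(f_1)\le C$, and put $\epsilon_T=T^{-1/2}/4$. Let $I_+,I_-\subset[0,\pi]$ be unions of at most $C$ intervals, with $|I_\pm|\le\pi\kappa-1/\log T$. Suppose that
\[
f_1\le1+\epsilon_T\ \text{ on }[0,\pi]\setminus I_+,\qquad f_1\ge1-\epsilon_T\ \text{ on }[0,\pi]\setminus I_- .
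\]
Then, for large $T$, there is a design of rank at most $K$ with the following property. Under Gaussian errors, every estimator of a functional $\vartheta$ has maximal risk at least $|\vartheta(f_1)-\vartheta(1)|/3$ over $\beta$ and $f\in\{1,f_1\}$. Proof in Appendix A.
\end{proposition}

\section{Bias corrected minimum distance estimator}

The BCMDE considered here is
\[
\hat f\in\arg\min_{f\in\cF}S(f),\qquad \hat d=d(\hat f),\qquad \hat\rho_k=\rho_k(\hat f).
\]
The space $\cF$ is compact for $\ell$ by Montel's theorem and $S$ is continuous, so a measurable minimizer exists. The principle is that of Lana {\it et al.} (2018). Our version uses the autocovariances of the differenced residuals at all lags, weights them according to the design, and has an infinite-dimensional parameter space.

We now define the exponent. For $0<\kappa<1/2$, remove from $\Omega$ the real points whose distance to $2\pi\mathbb Z$ is at least $2\pi\kappa$. Let $u_\kappa$ be the bounded harmonic function on the remaining domain that equals one on the removed set and zero on $\partial\Omega$. Put
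\[
\alpha(\kappa)=u_\kappa(0),\qquad \alpha(0)=1 .
\]
To compute it, let $J$ and $J'$ be the complete elliptic integrals of the first kind with moduli $\nu$ and $\sqrt{1-\nu^2}$, where $\nu\in(0,1)$ is determined by $\pi J'/J=r$. Let $y=\sn(2\kappa J)$, with $\sn$ the Jacobi function of modulus $\nu$.

\begin{lemma}\label{lem:alpha}
Let $0<\kappa\le\kappa_0<1/2$ and $0<\epsilon\le1$.
\begin{enumerate}
\item[(i)] The function $\alpha$ is decreasing and Lipschitz on $[0,\kappa_0]$, and
\begin{equation}\label{eq:alpha}
\alpha(\kappa)=\frac{\int_y^\infty\phi(s)\,ds}{\int_0^\infty\phi(s)\,ds},\qquad \phi(s)=\big[(1-y^2+s^2)(1-\nu^2y^2+\nu^2s^2)\big]^{-1/2}.
\end{equation}
\item[(ii)] Let $H$ be a trigonometric polynomial with $|H|\le A$ on $\Omega$. If $|H|\le A\epsilon$ on a subset of $[-\pi,\pi]$ of measure at least $2\pi(1-2\kappa)$, then $|H|\le A\epsilon^{\alpha(\kappa)}$ on $\mathbb R$.
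\item[(iii)] There is an admissible $P$ with $|P|\le1$ on $\Omega$ and $P\ge0$ on $\mathbb R$, such that $P\le\epsilon$ on $[2\pi\kappa,\pi]$ and $P(\omega)\ge c\,\epsilon^{\alpha(\kappa)+C\omega}$ on $[0,2\pi\kappa]$.
\end{enumerate}
Proof in Appendix B.
\end{lemma}

The analysis of $\hat f$ has a stochastic part and a deterministic part.

\begin{proposition}\label{pr:noise}
Let the true density $f$ belong to a class $\mathcal G$ with $\psi f_1\le C$ for all $f_1\in\mathcal G$. Suppose that every $\psi f_1$ is within uniform distance $\delta\le1$ of a fixed $D$-dimensional space of bounded even functions. Then there is a random variable $\xi\ge0$ with $E(\xi)\le C(D+\delta T)$ such that
\[
\tfrac12\|\Gamma(f_1-f)\|_F^2\le S(f_1)-S(f)+\xi\qquad\text{for all }f_1\in\mathcal G .
\]
For $\mathcal G=\cF$ one can take $E(\xi)\le C(\log T)^2$. Proof in Appendix C.
\end{proposition}

\begin{proposition}\label{pr:stable}
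Let $\kappa\le\kappa_0<1/2$. For large $T$, every design and all $f,f_1\in\cF$,
\[
\ell(f_1,f)\le C(\log T)^9\,T^{-\alpha(\kappa)/2}\big(1+\|\Gamma(f_1-f)\|_F\big).
\]
Proof in Appendix C.
\end{proposition}

Theorem \ref{th:main} is the main result of this work.

\begin{theorem}\label{th:main}
Fix $\kappa_0<1/2$. Let $\vartheta=d$, or $\vartheta=\rho_k$ for a fixed $k\ge1$. The following statements hold for large $T$.
\begin{enumerate}
\item[(a)] If $K\le\kappa_0T$, then for every design, every $\beta$ and every process with $f\in\cF$,
\[
E\,\ell(\hat f,f)+E\sup_{j\ge1}|\hat\rho_j-\rho_j|\le C(\log T)^{10}\,T^{-\alpha(K/T)/2}.
\]
\item[(b)] If $K\le\kappa_0T$, then
\[
\cR_{T,K}(\vartheta)\ge c\,(\log T)^{-3}\,T^{-\alpha(K/T)/2}.
\]
This holds already for Gaussian processes and, when $\vartheta=\rho_k$, even if $d=0$ is known.
\item[(c)] If $K\ge T/2$, then $\cR_{T,K}(\vartheta)\ge c$.
\end{enumerate}
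Proof in Appendix D.
\end{theorem}

Formula \eqref{eq:alpha} gives $\alpha(\kappa)=1-2\pi\kappa/r+O(\kappa^2)$ as $\kappa\to0$. The rate $T^{-1/2}$ is therefore retained up to logarithms if and only if $K=O(T\log\log T/\log T)$. As $\kappa\to1/2$, the exponent is of order $1/\log\{1/(1-2\kappa)\}$. For $R=2$, the values of $\alpha$ at $\kappa=0.01$, $0.05$ and $0.10$ are approximately $0.91$, $0.58$ and $0.30$. One regressor for every twenty observations then lowers the optimal rate to about $T^{-0.29}$.

\begin{remark}
The radius $R$ need not be known. Suppose only that $R\in[R_0,R_1]$, with $R_0>1$. Choose the largest $\tilde R$ in this interval for which $\min_{\cF(\tilde R)}S\le\min_{\cF(R_0)}S+(\log T)^3$, and let $\tilde f$ minimize $S$ over $\cF(\tilde R)$. Apply Proposition \ref{pr:noise} to $\cF(R_0)$. With probability at least $1-C/\log T$ we have $\xi\le(\log T)^3$. On this event $\tilde R\ge R$, so $\tilde f\in\cF(R)$, and $\|\Gamma(\tilde f-f)\|_F^2\le4(\log T)^3$. By Proposition \ref{pr:stable}, $\ell(\tilde f,f)\le C(\log T)^{11}T^{-\alpha(\kappa)/2}$ with the exponent of the true $R$.
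\end{remark}

The next result shows how far analyticity can be relaxed. Let $m_0=1,m_1,m_2,\dots$ be a log-convex sequence with $m_j\ge j!$. Let $\cF_m$ consist of the densities \eqref{eq:f} with $|d|\le\bar d$ and $g$ even, $2\pi$-periodic and smooth, with $\sup_{\mathbb R}|g^{(j)}|\le Lm_j$ for all $j\ge0$.

\begin{theorem}\label{th:carleman}
Replace $\cF$ by $\cF_m$ in the definitions of $\hat f$ and $\cR_{T,K}$, and let $K/T\to\kappa_*\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $\sum_jm_{j-1}/m_j=\infty$, then $E\,\ell(\hat f,f)\to0$, uniformly over designs and processes. In particular, $\cR_{T,K}(\rho_k)\to0$.
\item[(b)] If $\sum_jm_{j-1}/m_j<\infty$, then $\liminf_T\cR_{T,K}(\rho_k)>0$ for every $k\ge1$.
\end{enumerate}
Proof in Appendix E.
\end{theorem}

The condition in (a) is the Denjoy--Carleman condition for quasi-analyticity. It holds when $m_j/m_{j-1}=j\log(j+e)$ and fails when $m_j/m_{j-1}=j\log^2(j+e)$. No H\"older or Gevrey condition on the spectrum is enough, however small the positive proportion of regressors.

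\section{Cosine trends and standard errors}

\subsection{A mean that is a slowly varying function of time}

The designs behind Theorem \ref{th:main}(b) are constructed to be unfavorable, but the loss in the exponent also occurs in ordinary detrending. Consider the {\it cosine design}, with columns
\[
z_j(t)=\cos\{\pi j(t-\tfrac12)/T\},\qquad j=0,\dots,K-1 .
\]

\begin{theorem}\label{th:cos}
Fix $\kappa_0<1$ and $k\ge1$, and let $K\le\kappa_0T$. For the cosine design and large $T$, the bound of Theorem \ref{th:main}(a) holds with $\alpha(K/2T)$ in place of $\alpha(K/T)$. Under this design, every estimator of $\rho_k$ has maximal risk at least $c(\log T)^{-1}T^{-\alpha(K/2T)/2}$. Proof in Appendix F.
\end{theorem}

Thus $2K$ cosines cost as much as the $K$ least favorable regressors.

\subsection{Standard errors}

A least squares estimator of an estimable linear combination of the coefficients has the form $v'X$, and its variance is $v'\Sigma_T(f)v$. Theorem \ref{th:main}(a), Markov's inequality and Lemma \ref{lem:loss} give the following result.

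\begin{corollary}
If $K\le\kappa_0T$ with $\kappa_0<1/2$, then, uniformly over designs and processes with $f\in\cF$,
\[
\sup_{v\ne0}\left|\frac{v'\Sigma_T(\hat f)v}{v'\Sigma_T(f)v}-1\right|=O_P\big((\log T)^{11}T^{-\alpha(K/T)/2}\big).
\]
\end{corollary}

The plug-in standard errors are therefore consistent for all such combinations at once, under short memory, long memory or antipersistence. With Gaussian errors, each centered $t$ statistic is asymptotically standard normal.

\section{Concluding remarks}

We have found the cost of an unknown regression mean for the nonparametric estimation of serial dependence. For analytic spectra, $\kappa T$ regressors multiply the exponent of the optimal rate by the harmonic measure $\alpha(\kappa)$. Matching residual autocovariances to their exact expectations recovers all that can be recovered, up to logarithms, in the worst case and for cosine trends.

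The powers of $\log T$ in our upper and lower bounds differ, and we have not tried to optimize them. The lower bounds concern the infinite-dimensional class and do not apply to an ARFIMA model of known orders. The estimator is defined by a global minimization, whose computation and small sample behavior are not studied here. Future work could address these points, as well as the exact exponent for other designs, such as polynomial trends of degree proportional to $T$.

\appendix

\section{Proofs of Lemma \ref{lem:band} and Propositions \ref{pr:visible} and \ref{pr:hidden}}

\textbf{Lemma \ref{lem:band}.} Put $l=\lceil T^{3/5}\rceil$ and $N_0=N-2l$. Take a smooth $\chi$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$, and set $w_t=\chi(t/l)\chi((N+1-t)/l)$. This taper vanishes outside $\{1,\dots,N\}$ and equals one on at least $N_0$ consecutive integers. Its differences of order $25$ are bounded by $Cl^{-25}$. Summation by parts gives $|F_w(\omega)|\le CT(l|1-e^{i\omega}|)^{-25}$, which is at most $CT^{-4}$ at distance $T^{-2/5}$ or more from $2\pi\mathbb Z$.

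Select the frequencies $\omega_j=2\pi j/N_0$ with $[\omega_j-T^{-2/5},\omega_j+T^{-2/5}]\subset I$. There are at least $T|I|/(2\pi)-CnT^{3/5}$ of them. Let $U$ consist of the vectors
\[
v_t=w_t\sum_j(x_j\cos\omega_jt+x_j'\sin\omega_jt).
\]
Orthogonality over $N_0$ consecutive integers gives $\|v\|^2\ge(N_0/2)\sum_j(x_j^2+x_j'^2)$. Hence $\dim U$ is twice the number of selected frequencies, and $\sum_j(|x_j|+|x_j'|)\le C\|v\|$. A point $\omega\in[0,\pi]\setminus I$ is at distance at least $T^{-2/5}$ from every $\pm\omega_j$, modulo $2\pi$. So $|F_v(\omega)|\le CT^{-4}\|v\|$. \hfill$\square$

It follows that, if $\Delta$ is even and $\Delta\ge\epsilon$ on $I$ for a real number $\epsilon$, then
\begin{equation}\label{eq:leak}
v'\Sigma_N(\Delta)v\ge\Big(2\pi\epsilon-T^{-6}\int_{-\pi}^{\pi}|\Delta-\epsilon|\Big)\|v\|^2,\qquad v\in U .
\end{equation}

\textbf{Proposition \ref{pr:visible}.} By symmetry assume $\Delta\ge\epsilon$ on $I$. The intersection of $U$ with the range of $M$ has dimension at least $\dim U-K$. On it, $v'M\Sigma_{T-1}(\Delta)Mv\ge\pi\epsilon\|v\|^2$ by \eqref{eq:leak}. By the min-max principle, at least that many eigenvalues are $\pi\epsilon$ or larger. \hfill$\square$

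For Proposition \ref{pr:hidden} we need two more lemmas. The first is a case of the theorem of Fan and Pall (1957), and the second is Le Cam's two-point bound.

\begin{lemma}\label{lem:pair}
Let $\epsilon\ge0$. Suppose that a symmetric $T\times T$ matrix $G$ has at most $K$ eigenvalues above $\epsilon$ and at most $K$ below $-\epsilon$. Then there is an orthogonal projection $M_0$ of rank at least $T-K$ such that all eigenvalues of $M_0GM_0$ lie in $[-\epsilon,\epsilon]$.
\end{lemma}

\begin{proof}
Take an orthonormal eigenbasis and keep the vectors with eigenvalues in $[-\epsilon,\epsilon]$. Form as many disjoint pairs $v_+,v_-$ as possible with eigenvalues $\lambda_+>\epsilon$ and $\lambda_-<-\epsilon$. From each pair keep $|\lambda_-|^{1/2}v_++\lambda_+^{1/2}v_-$, on which the quadratic form vanishes. At most $K$ dimensions are lost. The vectors kept are orthogonal for both the usual inner product and the form $G$. Let $M_0$ project onto their span.
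\end{proof}

\begin{lemma}\label{lem:lecam}
Let $f_0$ be a positive constant, $f_1$ a spectral density, and $G=\Sigma_T(f_1/f_0-1)/(2\pi)$. Let $M_0$ project onto the orthogonal complement of the columns of $Z$. If $\|M_0GM_0\|_F\le1/2$, then under Gaussian errors every estimator of $\vartheta$ has maximal risk at least $|\vartheta(f_1)-\vartheta(f_0)|/3$ over $\beta$ and $f\in\{f_0,f_1\}$.
\end{lemma}

\begin{proof}
Give $Z\beta$ the prior $N(0,t(\Id-M_0))$. Under $f_j$, $X$ is centered Gaussian with covariance $V_j=\Sigma_T(f_j)+t(\Id-M_0)$. As $t\to\infty$, $V_0^{-1/2}(V_1-V_0)V_0^{-1/2}\to M_0GM_0$. If $\lambda_i$ are the eigenvalues of the limit, the Kullback--Leibler divergence tends to $\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac12\sum_i\lambda_i^2\le\frac18$. By Pinsker's inequality, the total variation distance is at most $1/3$ for large $t$. The two Bayes risks therefore add up to at least $\frac23|\vartheta(f_1)-\vartheta(f_0)|$.
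\end{proof}

\textbf{Proposition \ref{pr:hidden}.} Let $G=\Sigma_T(f_1-1)/(2\pi)$. Lemma \ref{lem:band}, applied to $[0,\pi]\setminus I_+$, gives a subspace of dimension at least $T-K+T/(\pi\log T)-CT^{3/5}\ge T-K$. On it, $v'Gv\le2\epsilon_T\|v\|^2$, by \eqref{eq:leak} with $\Delta=1-f_1$ and $\epsilon=-\epsilon_T$. So $G$ has at most $K$ eigenvalues above $2\epsilon_T$. In the same way it has at most $K$ below $-2\epsilon_T$. Lemma \ref{lem:pair} gives $M_0$ with $\|M_0GM_0\|_F\le2\epsilon_T\sqrt T=1/2$. Let the columns of $Z$ span the kernel of $M_0$, and apply Lemma \ref{lem:lecam}. \hfill$\square$

\section{Proof of Lemma \ref{lem:alpha}}

\textbf{Item (i).} Let $Q=\{0<\operatorname{Re}z<\pi,\ 0<\operatorname{Im}z<r\}$. The function $w(z)=\sn^2(Jz/\pi)$ maps $Q$ conformally onto the upper half-plane. It sends $0$, $2\pi\kappa$, $\pi$, $\pi+ir$, $ir$ to $0$, $y^2$, $1$, $\nu^{-2}$, $\infty$. Define
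\[
\zeta(z)=\frac1{2\int_0^\infty\phi}\int_{w(z)}^{y^2}\frac{dt}{\sqrt{(y^2-t)(1-t)(1-\nu^2t)}},
\]
with the root positive for $t<y^2$. By the Schwarz--Christoffel formula, $\zeta$ maps $Q$ onto a rectangle. The substitution $t=y^2-s^2$ shows that its width is one. Its height $\theta$ is a positive continuous function of $\kappa\in[0,1/2)$. On the boundary of $Q$:
\begin{itemize}
\item $\zeta$ is real on the left side and on $[0,2\pi\kappa]$;
\item $\operatorname{Re}\zeta=0$ on $[2\pi\kappa,\pi]$;
\item $|\operatorname{Im}\zeta|=\theta$ on the right side;
\item $\operatorname{Re}\zeta=1$ on the top side.
\end{itemize}
Even reflection of $1-\operatorname{Re}\zeta$ across the vertical sides and across $[0,2\pi\kappa]$ gives a bounded harmonic function with the boundary values of $u_\kappa$. Thus $u_\kappa=1-\operatorname{Re}\zeta$ on $Q$. For $0\le\omega\le2\pi\kappa$, this reads
\[
u_\kappa(\omega)=\int_{s(\omega)}^\infty\phi\Big/\int_0^\infty\phi,\qquad s(\omega)=\{y^2-\sn^2(J\omega/\pi)\}^{1/2}.
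\]
At $\omega=0$ we obtain \eqref{eq:alpha}, which is a smooth function of $\kappa\in[0,1/2)$. It is decreasing by the maximum principle. Since $y-C\omega\le s(\omega)\le y$ and $\phi\le C$, we also have
\begin{equation}\label{eq:u}
\alpha(\kappa)\le u_\kappa(\omega)\le\alpha(\kappa)+C\omega,\qquad 0\le\omega\le2\pi\kappa .
\end{equation}

\textbf{Item (ii).} We use the following consequence of Theorem 7 of Baernstein (1974). Let $\mathcal D$ be a domain in the disc $\{|z|<R\}$, and $\mathcal D^*$ its circular symmetrization. On any circle centered at the origin, the maximum of the harmonic measure of $\partial\mathcal D\cap\{|z|=R\}$ in $\mathcal D$ is at most the corresponding maximum for $\mathcal D^*$.

Through $z=e^{i\omega}$, view $H$ as a holomorphic function on the annulus $\{1/R<|z|<R\}$. The set $\{|H|\le A\epsilon\}$ on the unit circle is a finite union of closed arcs and points. It thus contains a finite union $B$ of closed arcs of total length $2\pi(1-2\kappa)$. Let $\mathcal D$ be the annulus minus $B$. Then $\mathcal D^*$ is the annulus minus one arc of the same length centered at $-1$.

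Both domains are invariant under inversion in the unit circle. On that circle, the harmonic measure of the removed set is therefore one minus twice the harmonic measure of the outer circle. By Baernstein's theorem and \eqref{eq:u}, the harmonic measure of $B$ is at least $\alpha(\kappa)$ at each point of the unit circle outside $B$. The maximum principle for the subharmonic function $\log|H|$ gives the claim.

\textbf{Item (iii).} Let $\lambda$ be the smallest positive multiple of $\pi/\theta$ with $e^{-\lambda}\le\epsilon$. Then $e^{-\lambda}\ge c\epsilon$. Put
\[
P=\tfrac12e^{-\lambda}\{1+\cosh(\lambda\zeta)\}.
\]
By the boundary behavior of $\zeta$, and because $\lambda\theta$ is a multiple of $\pi$, $P$ is real on the bottom and vertical sides of $Q$. Schwarz reflection extends it to an admissible function with $|P|\le1$. On $[2\pi\kappa,\pi]$, $\zeta$ is imaginary and $0\le P\le e^{-\lambda}$. On $[0,2\pi\kappa]$, $P\ge\frac14e^{-\lambda u_\kappa}$, and \eqref{eq:u} completes the proof. \hfill$\square$

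\section{Proofs of Propositions \ref{pr:noise} and \ref{pr:stable}}

\textbf{Proposition \ref{pr:noise}.} Let $V=ee'-\Gamma(f)$ and $B=\Gamma(f_1-f)$. By Proposition \ref{pr:frob},
\[
S(f_1)-S(f)=\|B\|_F^2-2\tr(BV).
\]
The variance of a quadratic form in the $a_t$ is at most $\mu_4$ times the squared Frobenius norm of its matrix. Also, $\Sigma_{T-1}(\psi f)$ has bounded operator norm. Hence $E\{\tr(AV)^2\}\le C\|A\|_F^2$ for every fixed symmetric $A$.

Let $\Pi$ be the orthogonal projection onto the matrices $M\Sigma_{T-1}(h)M$, with $h$ in the approximating space. Summing over an orthonormal basis gives $E\|\Pi V\|_F^2\le CD$. The trace norm satisfies $E\|V\|_1\le2\tr\Gamma(f)\le CT$.

Write $B=B_1+B_2$, where $B_1$ is in the range of $\Pi$ and $B_2$ has operator norm at most $4\pi\delta$. Then
\begin{align*}
2\tr(BV)&\le2(\|B\|_F+4\pi\delta\sqrt T)\|\Pi V\|_F+8\pi\delta\|V\|_1\\
&\le\tfrac12\|B\|_F^2+C\big(\|\Pi V\|_F^2+\delta^2T+\delta\|V\|_1\big).
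\end{align*}
The last term is the required $\xi$.

For the class $\cF$, expand $\psi^{1-d}=\sum_j(-d)^j\psi(\log\psi)^j/j!$. Here $|d|<1/2$, and $\psi|\log\psi|^j/j!\le16$ because $0\le\psi\le4$. The cosine coefficients of $e^g$ are bounded by $2e^LR^{-l}$. So the functions $\psi(\log\psi)^j\cos l\omega$, with $j,l\le C\log T$, span a space for which $\delta\le1/T$. \hfill$\square$

\textbf{Proposition \ref{pr:stable}.} Put $\tau=\|\Gamma(f_1-f)\|_F$ and $\eta=d_1-d$. Choose $n=\lceil C\log T\rceil$ such that the Fourier partial sum $p$ of $g_1-g$ of degree $n$ is within $T^{-2}$ of $g_1-g$ on $\mathbb R$. Define
\[
h=-\eta\log\psi+p,\qquad H=(1-\cos\omega)h'=-\eta\sin\omega+(1-\cos\omega)p',\qquad \epsilon=(1+\tau)n^{7/2}T^{-1/2}.
\]
Thus $|\log(f_1/f)-h|\le T^{-2}$. Passing from $h$ to $H$ removes the singularity: $H$ is an odd trigonometric polynomial of degree at most $n+1$. The coefficients of $p$ are bounded by $4LR^{-j}$, so $|H|\le Cn^2$ on $\Omega$. Unless it vanishes identically, $H$ has at most $n$ zeros in $(0,\pi)$. Hence $h$ is monotone on each of at most $n+1$ intervals that cover $(0,\pi]$.

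We show that
\begin{equation}\label{eq:goal}
\ell(f_1,f)\le Cn^5\epsilon^{\alpha(\kappa')},\qquad \kappa'=\kappa+C/n .
\end{equation}
This suffices, because $\epsilon^{\alpha(\kappa')}\le(1+\tau)n^{7/2}T^{-\alpha(\kappa')/2}$, and $T^{-\alpha(\kappa')/2}\le CT^{-\alpha(\kappa)/2}$ by the Lipschitz property. As $\ell$ is bounded, we may assume $\epsilon\le1$.

\textbf{Part 1:} $h$ is small on a large set. Let $I_\pm=\{\omega\in[1/n,\pi]:\pm h>\epsilon\}$. Each is a union of at most $n+1$ intervals. On $[1/n,\pi]$ we have $\psi f\ge cn^{-3}$. So the bounded function $\Delta=\psi(f_1-f)$ satisfies $\pm\Delta\ge cn^{-3}\epsilon$ on $I_\pm$. Proposition \ref{pr:visible} gives
\[
T|I_\pm|/\pi-K-CnT^{3/5}\le C\tau^2n^6/\epsilon^2\le CT/n .
\]
Therefore $I_0=\{\omega\in[1/n,\pi]:|h|\le\epsilon\}$ has measure at least $\pi(1-2\kappa)-C/n$.

\textbf{Part 2:} $H$ is small on a large set. By piecewise monotonicity, $\int_{I_0}|h'|\le2\epsilon(n+1)$. Thus $|h'|\le n^2\epsilon$ on $I_0$, except on a set of measure at most $C/n$. Since $H$ is odd, $|H|\le2n^2\epsilon$ on a subset of $[-\pi,\pi]$ of measure at least $2\pi(1-2\kappa')$.

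\textbf{Part 3:} continuation. Lemma \ref{lem:alpha}(ii) gives $|H|\le Cn^2\epsilon^{\alpha(\kappa')}$ on $\mathbb R$. By Bernstein's inequality,
\[
|\eta|=|H'(0)|\le Cn^3\epsilon^{\alpha(\kappa')}.
\]
The trigonometric polynomial $(1-\cos\omega)p'=H+\eta\sin\omega$ vanishes at zero together with its derivative. Bernstein's inequality bounds its second derivative by $Cn^5\epsilon^{\alpha(\kappa')}$. Since $1-\cos\omega\ge c\omega^2$ on $[-\pi,\pi]$, Taylor's formula gives $|p'|\le Cn^5\epsilon^{\alpha(\kappa')}$. At any point of $I_0$ we have $|p|\le\epsilon+C|\eta|\log n$. Hence $|p|\le Cn^5\epsilon^{\alpha(\kappa')}$ on $\mathbb R$, which proves \eqref{eq:goal}. \hfill$\square$

\section{Proof of Theorem \ref{th:main}}

\textbf{Item (a).} Since $S(\hat f)\le S(f)$, Proposition \ref{pr:noise} gives $E\|\Gamma(\hat f-f)\|_F\le C\log T$. Apply Proposition \ref{pr:stable} and Lemma \ref{lem:loss}.

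\textbf{Item (b).} We compare white noise, $f_0=1$, with an alternative $f_1\in\cF$. Below, $c_1>0$ is a sufficiently small constant.

\textbf{Part 1:} few regressors. If $\kappa<4/\log T$, then $T^{-\alpha(\kappa)/2}\le CT^{-1/2}$. For $\rho_k$ take $f_1=1+c_1T^{-1/2}\cos k\omega$. For $d$ take $f_1=\psi^{-\eta}$, with $\eta=c_1T^{-1/2}/\log T$. In both cases $\Sigma_T(f_1-1)$ has operator norm at most $Cc_1T^{-1/2}$, in the second by Lemma \ref{lem:loss}. Lemma \ref{lem:lecam} then applies to every design and gives the result.

From now on $\kappa\ge4/\log T$. Put $\kappa_1=\kappa-2/\log T$, and note that $T^{-\alpha(\kappa_1)/2}\ge cT^{-\alpha(\kappa)/2}$.

\textbf{Part 2:} autocorrelations. Take $P$ from Lemma \ref{lem:alpha}(iii), for $\kappa_1$ and $\epsilon_T$. For $x\in[0,\pi]$ let
\[
h_x(\omega)=c_1P(\omega)\,(\cos\omega-\cos x)\cos k\omega .
\]
Then $1+h_x\in\cF$ with $d=0$, and $|h_x|\le\epsilon_T$ on $[2\pi\kappa_1,\pi]$. Let $I_\pm(x)=\{\omega\in[0,2\pi\kappa_1]:\pm h_x>0\}$. These are unions of at most $k+2$ intervals. Their lengths add up to $2\pi\kappa_1$ and are Lipschitz in $x$ with constant one.

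The two lengths are interchanged when $x$ moves from $0$ to $2\pi\kappa_1$. So both equal $\pi\kappa_1$ at some $x_0\in[0,2\pi\kappa_1]$. Put $x_1=x_0+1/\log T$. Both $1+h_{x_0}$ and $1+h_{x_1}$ satisfy the hypotheses of Proposition \ref{pr:hidden}. Moreover,
\[
\gamma_k(h_{x_1})-\gamma_k(h_{x_0})=c_1(\cos x_0-\cos x_1)\int_{-\pi}^{\pi}P\cos^2k\omega\,d\omega .
\]
Here $\cos x_0-\cos x_1\ge c(\log T)^{-2}$. The integrand is nonnegative, and it is at least $cT^{-\alpha(\kappa)/2}$ on $[0,1/\log T]$. Hence $|\rho_k(1+h_x)|\ge c(\log T)^{-3}T^{-\alpha(\kappa)/2}$ for $x=x_0$ or $x=x_1$. Since $\rho_k(1)=0$, Proposition \ref{pr:hidden} gives the bound.

\textbf{Part 3:} the memory parameter. Take $P$ from Lemma \ref{lem:alpha}(iii), for $\kappa_1$ and $\epsilon_T/\log T$. Put $x=\pi\kappa_1$ and
\[
q(\omega)=c_1P(\omega)(\cos\omega-t),\qquad h(\omega)=\int_\omega^\pi q(s)\cot(s/2)\,ds,\quad 0<\omega\le\pi,
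\]
where $t$ is chosen so that $h(x)=0$. Then $t$ is a weighted mean of $\cos s$ over $[x,\pi]$, so $-1<t<\cos x$. The function $h$ decreases on $(0,\arccos t]$ and then increases to $h(\pi)=0$. Consequently $h\ge0$ on $(0,x]$ and $h\le0$ on $[x,\pi]$. On $[2x,\pi]$ we have $|h|\le C\epsilon_T\log\log T/\log T\le\epsilon_T$.

Let $\eta=q(0)$ and $g=h+\eta\log\psi$. Then $g'=(\eta-q)\cot(\omega/2)$, and the poles of the cotangent cancel. So $g'$ extends to an odd, periodic, holomorphic function on $\Omega$, bounded by $Cc_1$. As $g(\pi)=\eta\log4$, the function $g$ is admissible and $|g|\le Cc_1\le L$. Also $0<\eta\le2c_1\le\bar d$.

Thus $f_1=e^h=\psi^{-\eta}e^g$ belongs to $\cF$. It satisfies the hypotheses of Proposition \ref{pr:hidden} with $I_+=[0,x]$ and $I_-=[x,2x]$. Its memory parameter is
\[
\eta\ge c_1P(0)(1-\cos x)\ge c(\log T)^{-3}T^{-\alpha(\kappa)/2}.
\]

\textbf{Item (c).} Let $f_1=\psi^{-\eta}$ for a small fixed $\eta>0$. Let the constant $f_0$ be a median of the eigenvalues of $\Sigma_T(f_1)/(2\pi)$. These eigenvalues are at least $4^{-\eta}$ and have mean $\gamma_0(f_1)/(2\pi)$, so
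\[
0\le f_0-4^{-\eta}\le2\{\gamma_0(f_1)/(2\pi)-4^{-\eta}\}.
\]
The right side tends to zero with $\eta$. Hence $f_0,f_1\in\cF$ for a small $\eta$ that does not depend on $T$. The matrix $\Sigma_T(f_1/f_0-1)$ has at most $T/2\le K$ eigenvalues of each sign. Apply Lemma \ref{lem:pair} with $\epsilon=0$, and then Lemma \ref{lem:lecam}. The memory parameters differ by $\eta$, and the autocorrelations by $\prod_{i=1}^k(i-1+\eta)/(i-\eta)>0$. \hfill$\square$

\section{Proof of Theorem \ref{th:carleman}}

\textbf{Item (a).} By the Arzel\`a--Ascoli theorem, $\cF_m$ is compact for $\ell$, and $\{\psi f:f\in\cF_m\}$ is compact in the uniform norm. Proposition \ref{pr:noise} therefore applies for every fixed $\delta$, with a finite $D$. It gives $E\|\Gamma(\hat f-f)\|_F^2=o(T)$ uniformly.

Since $\ell$ is bounded, it remains to exclude sequences of sample sizes, designs and pairs $f_{1,T},f_T\in\cF_m$ with
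\[
\|\Gamma(f_{1,T}-f_T)\|_F^2=o(T),\qquad \liminf\ell(f_{1,T},f_T)>0 .
\]
By compactness, we may assume that the pairs converge to distinct $f_1,f\in\cF_m$. Let $h=\log(f_1/f)$. Because $\log\psi$ is analytic on $(0,2\pi)$ and $m_j\ge j!$, we have $|h^{(j)}|\le A^{j+1}m_j$ on each compact subinterval, for some $A$.

The Denjoy--Carleman theorem (H\"ormander, 1990, Theorem 1.3.8) states that, when $\sum m_{j-1}/m_j=\infty$, such a function vanishes identically if all its derivatives vanish at one point. By Rolle's theorem, this would happen at any accumulation point of the zeros of $h$ in $(0,2\pi)$. As $f_1\ne f$, the zero set of $h$ has measure zero.

One of the open sets $\{\omega\in(0,\pi):\pm h>0\}$ thus has measure at least $\pi/2$. It contains a finite union $I$ of closed intervals with $|I|>\pi\kappa_*$. For large $T$, $\psi(f_{1,T}-f_T)$ has constant sign on $I$ and is bounded away from zero there. Proposition \ref{pr:visible} gives $\liminf\|\Gamma(f_{1,T}-f_T)\|_F^2/T>0$, a contradiction. The first claim of Lemma \ref{lem:loss} holds on $\cF_m$ with the same proof, and it gives the statement about $\rho_k$.

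\textbf{Item (b).} Let $s_0\ge s_1\ge\dots$ be positive and summable. The infinite convolution of the uniform densities on $[-s_j/2,s_j/2]$ is a smooth even density $\chi$. Its support has length $\sum_js_j$, and $|\chi^{(j)}|\le2^j/(s_0\cdots s_j)$ (H\"ormander, 1990, Theorem 1.3.5).

Take $s_j=2m_{j-1}/m_j$ for $j\ge j_0$, and $s_j=s_{j_0}$ for $j<j_0$. This sequence is nonincreasing by log-convexity, and its sum tends to zero as $j_0\to\infty$. Choose $j_0$ so that $\chi$ is supported in $[-x,x]$, with $x<\min\{\pi\kappa_*,\pi/(2k)\}$. Then $|\chi^{(j)}|\le Am_j$ for a constant $A$ and all $j$.

Extend $\chi$ periodically and put $f_1=e^{L\chi/A}$. This density belongs to $\cF_m$, does not depend on $T$, and has $\rho_k(f_1)>0$. Apply Proposition \ref{pr:hidden} with $I_+=[0,x]$ and $I_-$ empty. \hfill$\square$

\section{Proof of Theorem \ref{th:cos}}

\textbf{Upper bound.} The columns of $\nabla Z$ span the vectors $(\sin(\pi jt/T))_{t=1}^{T-1}$, $1\le j<K$. These are orthogonal, with squared norm $T/2$. Let $I\subset[\pi\kappa,\pi]$, and let $U$ be the subspace of Lemma \ref{lem:band}. For $v\in U$,
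\[
\|(\Id-M)v\|^2\le\frac2T\sum_{1\le j<K}|F_v(\pi j/T)|^2\le2T^{-6}\|v\|^2 .
\]
So \eqref{eq:leak} holds for $M\Sigma_{T-1}(\Delta)M$ on all of $U$, with an additional error of at most $CT^{-3}\|v\|^2$. For such $I$, Proposition \ref{pr:visible} is therefore valid without the term $K$.

In Part 1 of the proof of Proposition \ref{pr:stable}, intersect $I_\pm$ and $I_0$ with $[\pi\kappa,\pi]$. Then $|I_\pm|\le C/n$ and $|I_0|\ge\pi(1-\kappa)-C/n$. The rest of that proof is unchanged, with $\kappa'=\kappa/2+C/n$. We conclude as in Theorem \ref{th:main}(a).

\textbf{Lower bound.} The case $\kappa<4/\log T$ is covered by Part 1 of Appendix D. Otherwise take $P$ from Lemma \ref{lem:alpha}(iii), for $\kappa/2$ and $\epsilon_T$. Put $h=c_1P\cos k\omega$ and $f_1=1+h\in\cF$. As in Appendix D, $\rho_k(f_1)\ge c(\log T)^{-1}T^{-\alpha(\kappa/2)/2}$.

Let $G=\Sigma_T(h)/(2\pi)$. Define a matrix $\tilde G$ by
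\[
(\tilde Gv)_s=\frac1{2\pi}\sum_{t\in\mathbb Z}\gamma_{s-t}(h)v_t,\qquad 1\le s\le T,
\]
where $v$ is extended to $\mathbb Z$ by reflections about $1/2$ and $T+1/2$. The cosines $z_0,\dots,z_{T-1}$ are an orthogonal basis and are invariant under these reflections. Hence $\tilde Gz_j=h(\pi j/T)z_j$. For $j\ge K$ these eigenvalues are at most $c_1\epsilon_T$ in modulus.

The absolute values of the entries of $\tilde G-G$ add up to at most $\sum_{l\ge1}l|\gamma_l(h)|\le Cc_1$, because $|h|\le Cc_1$ on $\Omega$. With $M_0$ the projection onto the span of $z_K,\dots,z_{T-1}$,
\[
\|M_0GM_0\|_F\le c_1\epsilon_T\sqrt T+Cc_1\le1/2 .
\]
Lemma \ref{lem:lecam} completes the proof. \hfill$\square$

\section*{References}
\begingroup
\leftskip 0.2in \parindent -0.2in \parskip 3pt

Baernstein, A. (1974). Integral means, univalent functions and circular symmetrization. {\it Acta Mathematica} 133, 139--169.

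Cattaneo, M. D., Jansson, M. \& Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. {\it Journal of the American Statistical Association} 113, 1350--1361.

Demanet, L. \& Townsend, A. (2019). Stable extrapolation of analytic functions. {\it Foundations of Computational Mathematics} 19, 297--331.

Durbin, J. \& Watson, G. S. (1950). Testing for serial correlation in least squares regression I. {\it Biometrika} 37, 409--428.

Fan, K. \& Pall, G. (1957). Imbedding conditions for Hermitian and normal matrices. {\it Canadian Journal of Mathematics} 9, 298--304.

Granger, C. W. J. \& Joyeux, R. (1980). An introduction to long-memory time series models and fractional differencing. {\it Journal of Time Series Analysis} 1, 15--29.

Grose, S. D., Martin, G. M. \& Poskitt, D. S. (2015). Bias correction of persistence measures in fractionally integrated models. {\it Journal of Time Series Analysis} 36, 721--740.

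Hallin, M., Taniguchi, M., Serroukh, A. \& Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. {\it The Annals of Statistics} 27, 2054--2080.

H\"ormander, L. (1990). {\it The Analysis of Linear Partial Differential Operators I}, 2nd ed. Berlin: Springer.

Hosking, J. R. M. (1981). Fractional differencing. {\it Biometrika} 68, 165--176.

Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. {\it Journal of Econometrics} 73, 261--284.

Ing, C.-K., Chiou, H.-T. \& Guo, M. (2016). Estimation of inverse autocovariance matrices for long memory processes. {\it Bernoulli} 22, 1301--1330.

Iouditsky, A., Moulines, E. \& Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. {\it Bernoulli} 7, 699--731.

Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. {\it The Annals of Statistics} 24, 255--286.

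Lana, G. C., Franco, G. C. \& Ndreca, S. (2018). Bias corrected minimum distance estimator for short and long memory processes. arXiv:1809.07415.

Newbold, P. \& Agiakloglou, C. (1993). Bias in the sample autocorrelations of fractional noise. {\it Biometrika} 80, 698--702.

Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. {\it Journal of Multivariate Analysis} 1, 257--275.

Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. {\it Bell System Technical Journal} 57, 1371--1430.

Tieslau, M. A., Schmidt, P. \& Baillie, R. T. (1996). A minimum distance estimator for long-memory processes. {\it Journal of Econometrics} 71, 249--264.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. {\it BIT Numerical Mathematics} 60, 901--915.

Vogelsang, T. J. \& Yang, J. (2016). Exactly/nearly unbiased estimation of autocovariances of a univariate time series with unknown mean. {\it Journal of Time Series Analysis} 37, 723--740.

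\endgroup
\end{document}
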